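\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\One}{\mathbbm{1}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\nae}{\mathrm{NAE}}
\newcommand{\pmin}{\pi_{\min}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Hadamard Extensions and the Stable Identification\\ of Mixtures of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gordon and Schulman proved that the Hadamard extension of a matrix has full column rank under a Hall-type ``NAE'' condition. We strengthen their theorem to a lower bound on the least singular value. We then show that a doubled NAE condition makes a mixture of product distributions stably identifiable, with optimal exponents in the error bounds, even if no observable separates the components. For separated observables we close the remaining gap in the sample complexity. Finally, we show that deciding whether a pattern of equal entries forces full rank is $\forall\rset$-complete.
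\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\mm$ be a real $n\times k$ matrix, $k\ge2$, with rows $\mm_i$ and columns $\mm^j$. For $S\subseteq[n]$ let $\mm_S$ be the entrywise product of the rows in $S$, with $\mm_\emptyset=\One$. These $2^n$ products are the rows of the \emph{Hadamard extension} $\hset(\mm)$. Replacing a row $v$ of $\mm$ by $\alpha v+\beta\One$, $\alpha\ne0$, preserves the row space of $\hset(\mm)$, so we take all entries of $\mm$ in $[0,1]$.

We write $\mm|_R^C$ for the submatrix on rows $R$ and columns $C$, and $\sigma_k(Q)=\min_{\|v\|_2=1}\|Qv\|_2$. The letter $c$ stands for a sufficiently small positive absolute constant, and $0<\zeta\le1$.

\begin{defn}
The \emph{width} of row $i$ on a nonempty set $C$ of columns is $w_i(C)=\max_{j,l\in C}|\mm_i^j-\mm_i^l|$. Put
\[ \nae(\mm|^C)=\{i:w_i(C)>0\},\qquad \nae_\zeta(\mm|^C)=\{i:w_i(C)\ge\zeta\}. \]
A row is \emph{$\zeta$-separated} if every two of its entries differ by at least $\zeta$.
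\end{defn}

Gordon and Schulman~\cite{GS22} proved that $\hset(\mm)$ has full column rank under the \emph{NAE condition}: $|\nae(\mm|^C)|\ge|C|-1$ for all $C$. This condition depends only on the \emph{coloring} of $\mm$, that is, on which entries within each row are equal. Their interest, and ours, comes from mixtures of product distributions, to which we return in Section~\ref{sec:motivation}. Their theorem leaves three questions.

(1) How far from singular is $\hset(\mm)$ under the NAE condition?

(2) Does a condition of the same kind allow a mixture to be identified from inexact statistics?

(3) Can the NAE condition be relaxed to a tractable description of all colorings that force full rank?

The answer to the first question is in terms of the following quantity.

\begin{defn}
Let
\[ \Delta(\mm)=\min_{C_1\subset\cdots\subset C_{k-1}}\ \max_{i_1,\ldots,i_{k-1}}\ \prod_{s=1}^{k-1}w_{i_s}(C_s), \]
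where the minimum is over chains of column sets with $|C_s|=s+1$, and the maximum is over sequences of distinct rows. (If $n<k-1$, set $\Delta(\mm)=0$.)
\end{defn}

The NAE condition says exactly that $\Delta(\mm)>0$. If it holds, the rows $i_1,i_2,\ldots$ can be chosen greedily. If it fails at $C$, every chain through $C$ has value $0$. So the following theorem, proved in Section~\ref{sec:test}, contains the rank theorem of~\cite{GS22}.

\begin{theorem}\label{thm:sigma}
Every $\mm$ satisfies
\[ \sigma_k(\hset(\mm))\ \ge\ \frac{\Delta(\mm)}{\sqrt k\;8^{(k-1)/2}}. \]
In particular, if $|\nae_\zeta(\mm|^C)|\ge|C|-1$ for all $C$, then $\sigma_k(\hset(\mm))\ge k^{-1/2}(\zeta/\sqrt8)^{k-1}$. If $\mm$ consists of $k-1$ equal rows, then also $\sigma_k(\hset(\mm))\le\Delta(\mm)$.
\end{theorem}

The best earlier bound we know is $k^{-1/2}(\zeta/\sqrt{20})^{k-1}$, due to Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite{GJMRS24}. It requires $k-1$ rows that are $\zeta$-separated, which forces $\zeta\le1/(k-1)$. Theorem~\ref{thm:sigma} needs no separated row. When such rows are present, $\Delta(\mm)\ge(k-1)!\,\zeta^{k-1}$, so the theorem gains a factor of more than $(k-1)!$.

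For the second question, a \emph{model} is a pair $(\mm,\pi)$ with $\mm\in[0,1]^{n\times k}$ and $\pi$ a probability vector on $[k]$. Its \emph{moments} are $\mu(\mm,\pi)_S=\sum_j\pi_j\mm_S^j$. Say that $\mm$ satisfies the \emph{doubled $\zeta$-NAE condition} if
\[ |\nae_\zeta(\mm|^C)|\ge2|C|-1\qquad\text{whenever }|C|\ge2. \]

\begin{theorem}\label{thm:ident}
Let $(\mm,\pi)$ be a model with $\pmin:=\min_j\pi_j>0$, let $(\yy,\rho)$ be an arbitrary model, and let
$\delta=\max_{|S|\le2k-1}|\mu(\mm,\pi)_S-\mu(\yy,\rho)_S|$.
\begin{enumerate}[label=(\alph*)]
\item\label{parta} If $\mm$ satisfies the doubled $\zeta$-NAE condition and $\delta\le\pmin^{3/2}(c\zeta/k)^{5k}$, then the components of $(\yy,\rho)$ can be renumbered so that for all $j$,
\[ \pi_j\|\mm^j-\yy^j\|_\infty\le\frac{\delta}{(c\zeta)^{2k-2}},\qquad |\pi_j-\rho_j|\le\frac{\delta}{(c\zeta)^{2k-1}}. \]
\item\label{partb} If $2k-1$ rows of $\mm$ are $\zeta$-separated and $\delta\le\pmin(ck\zeta)^{2k-1}$, then the same conclusion holds with $ck\zeta$ in place of $c\zeta$.
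\end{enumerate}
\end{theorem}

Neither exponent in the conclusion can be lowered, and $2|C|-1$ cannot be replaced by $2|C|-2$. The error bounds in~\ref{partb} are tight up to $2^{O(k)}$. One example, in Section~\ref{sec:sep}, shows all of this.

Identifiability from \emph{exact} moments under the doubled condition follows from a theorem of Lovitz and Petrov~\cite[Theorem~2]{LP23}. The contribution of~\ref{parta} is the quantitative bound. It brings the sample complexity $(1/\zeta)^{O(k)}$ of~\cite{GJMRS24}, over the same range of $\zeta$, from separated rows to the doubled condition. Part~\ref{partb} removes the gap which that paper left for $\zeta$ near $1/k$: at $\zeta=\Theta(1/k)$ the upper bound drops from $k^{O(k)}$ to $2^{O(k)}$.

To see how far~\ref{parta} reaches, take a pair of $0/1$ columns for each line of the Fano plane, so that $k=14$. On seven rows indexed by the points, let one column of the pair be zero and the other be the indicator of the line. For each pair add four rows equal to the indicator of that pair. A pair has three nonconstant rows, and a set $C$ meeting $t\ge2$ pairs has at least $4t\ge2|C|$. So~\ref{parta} applies with $\zeta=1$. But if $\hset(\mm|_R)$ has distinct columns then $R$ meets every line, and the Fano plane has no two disjoint sets that do so. Hence no two disjoint sets of rows have extensions of full rank, as the methods of~\cite{GMRS21,GJMRS24} require. (Whether such sets are necessary for identification was left open in~\cite{GS22}.) For the same reason, no grouping of the rows satisfies the hypothesis of the robust Kruskal theorem~\cite{BCV14}.

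The third question has a negative answer, under standard complexity assumptions. Recall that $\exists\rset$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\rset\supseteq\mathrm{coNP}$ consists of their complements.

\begin{theorem}\label{thm:hard}
It is $\forall\rset$-complete to decide, given a coloring, whether $\hset(\mm)$ has full column rank for every $\mm$ with that coloring.
\end{theorem}

The NAE condition can be checked with $k$ bipartite matchings. By Theorem~\ref{thm:hard}, an exact condition cannot even have efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.

\section{Test Polynomials, and a Proof of Theorem~\ref{thm:sigma}}\label{sec:test}
If $p(z_1,\ldots,z_n)$ is multilinear, its vector of coefficients times $\hset(\mm)$ is $(p(\mm^1),\ldots,p(\mm^k))$. Inverting $\hset(\mm)$ is therefore an interpolation problem.

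\begin{defn}
A \emph{test polynomial} of degree $d$ is a product of $d$ factors $z_i-\theta_i$, in distinct variables, with each $\theta_i\in[0,1]$.
\end{defn}

Each factor is at most $1$ in absolute value on $[0,1]^n$. The coefficient vector has $\ell_1$ norm at most $2^d$ and $\ell_2$ norm at most $2^{d/2}$. The idea of probing $\hset(\mm)$ with such rank-one vectors comes from~\cite{GJMRS24}. We choose the variables by solving an assignment problem.

\begin{lemma}\label{lem:assign}
If $\Delta(\mm)>0$, then for each $j\in[k]$ there is an injection $f:[k]\setminus\{j\}\to[n]$ with
\[ \prod_{l\ne j}|\mm^j_{f(l)}-\mm^l_{f(l)}|\ \ge\ \Delta(\mm)/2^{k-1}. \]
\end{lemma}
\begin{proof}
Fix $\ep>0$ and put $d_{il}=|\mm_i^j-\mm_i^l|+\ep$ for $l\neq j$. Linear programming duality for the assignment problem gives reals $\alpha_l$ and $\beta_i\ge0$ such that
\[ \log d_{il}\le\alpha_l+\beta_i\quad\text{for all }i,l,\qquad \sum_l\alpha_l+\sum_i\beta_i=\max_f\sum_l\log d_{f(l)l}. \]
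List the columns other than $j$ as $l_1,\ldots,l_{k-1}$ in nondecreasing order of $\alpha$, and let $C_s=\{j,l_1,\ldots,l_s\}$. By the triangle inequality, every row $i$ satisfies
\[ w_i(C_s)/2\le\max_{t\le s}d_{il_t}\le\exp(\alpha_{l_s}+\beta_i). \]
Choose distinct rows $i_s$ with $\prod_sw_{i_s}(C_s)\ge\Delta(\mm)$. As the $\beta_i$ are nonnegative,
\[ \Delta(\mm)/2^{k-1}\le\exp\Big(\sum_l\alpha_l+\sum_i\beta_i\Big)=\max_f\prod_ld_{f(l)l}. \]
Now let $\ep\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
For the lower bound we may assume $\Delta(\mm)>0$. Given $j$, take $f$ from Lemma~\ref{lem:assign} and put
\begin{equation}\label{eq:lagrange}
\phi_j(z)=\prod_{l\ne j}\frac{z_{f(l)}-\mm^l_{f(l)}}{\mm^j_{f(l)}-\mm^l_{f(l)}}.
\end{equation}
This polynomial is multilinear, equals $1$ at $\mm^j$, and vanishes at the other columns. Its coefficient vector has $\ell_2$ norm at most $8^{(k-1)/2}/\Delta(\mm)$. The $k$ coefficient vectors form a left inverse of $\hset(\mm)$ of Frobenius norm at most $\sqrt k\,8^{(k-1)/2}/\Delta(\mm)$, which proves the bound. If $|\nae_\zeta(\mm|^C)|\ge|C|-1$ for all $C$, a greedy choice of rows gives $\Delta(\mm)\ge\zeta^{k-1}$.

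Now let $\mm$ consist of $k-1$ copies of $(t_1,\ldots,t_k)$. If two of the $t_j$ agree then $\sigma_k=0$. Otherwise let $v_j=\prod_{l\ne j}(t_j-t_l)^{-1}$. The divided difference $\sum_jv_jt_j^s$ is $0$ for $s<k-1$ and $1$ for $s=k-1$. So $\|\hset(\mm)v\|_2=1$, and $\sigma_k\le\min_j\prod_{l\ne j}|t_j-t_l|$. This is at most $\Delta(\mm)$, because any chain can be written $C_s=\{j,l_1,\ldots,l_s\}$, and then $w_i(C_s)\ge|t_j-t_{l_s}|$.
\end{proof}

\section{Combinatorics of the Doubled NAE Condition}\label{sec:comb}
In Sections~\ref{sec:comb}--\ref{sec:sep}, the two models and $\delta$ are as in Theorem~\ref{thm:ident}, and $r=2k-2$. Every test polynomial $p$ of degree $d\le r+1$ satisfies
\begin{equation}\label{eq:test}
\Big|\sum_l\pi_l\,p(\mm^l)-\sum_l\rho_l\,p(\yy^l)\Big|\le2^d\delta.
\end{equation}
We work with two copies of each column. Let $Z=[k]\times\{1,2\}$ and $Z_j=Z\setminus\{(j,1),(j,2)\}$, and write $\mm^a=\mm^l$ for $a=(l,s)\in Z$. An injection $f$ from a set $W\subseteq Z$ into $[n]$ defines the test polynomial
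\[ p_f(z)=\prod_{a\in W}\big(z_{f(a)}-\mm^a_{f(a)}\big). \]

\begin{defn}
An injection $f:Z_j\to[n]$ is \emph{$\gamma$-good} if $|p_f(\mm^j)|\ge\gamma$ and every factor of $p_f(\mm^j)$ has absolute value at least $\zeta/2$.
\end{defn}

\begin{lemma}\label{lem:hall}
Suppose $\mm$ satisfies the doubled $\zeta$-NAE condition.
\begin{enumerate}[label=(\roman*)]
\item For every $j\in[k]$ and $i\in[n]$ there is a $(\zeta/2)^r$-good injection $f:Z_j\to[n]\setminus\{i\}$.
\item Let $y\in[0,1]^n$ and $\eta=\min_l\|y-\mm^l\|_\infty$. There are $j$, $i$ and an injection $f:Z_j\to[n]\setminus\{i\}$ with
\[ |y_i-\mm_i^j|\,|p_f(y)|\ge\min(\eta,\zeta/4)\,(\zeta/4)^r. \]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Join $a\in Z_j$ to a row $t\ne i$ if $|\mm_t^j-\mm_t^a|\ge\zeta/2$. Let $D\subseteq Z_j$ be nonempty, with underlying columns $C$. Every row of $\nae_\zeta(\mm|^{C\cup\{j\}})$ other than $i$ has a neighbor in $D$. There are at least $2|C|\ge|D|$ such rows, so Hall's theorem supplies $f$.

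(ii) If $\eta\le\zeta/4$, let $\mm^j$ be a nearest column, choose $i$ with $|y_i-\mm_i^j|=\eta$, and take $f$ from (i). Each factor of $p_f(y)$ has absolute value at least $\zeta/4$.

If $\eta>\zeta/4$, join $a\in Z$ to a row $t$ if $|y_t-\mm_t^a|\ge\zeta/4$. Let $D\subseteq Z$ be nonempty, with underlying columns $C$. When $|C|=1$, the set $D$ has a neighbor because $\eta>\zeta/4$. When $|C|\ge2$, all rows of $\nae_\zeta(\mm|^C)$ are neighbors. In both cases $D$ has at least $2|C|-1\ge|D|-1$ neighbors. By the defect form of Hall's theorem there is a matching of all elements of $Z$ but one, which we may take to be $(j,2)$ for some $j$. Let $i$ be the partner of $(j,1)$, and let $f$ be the rest of the matching.
\end{proof}

The next lemma reduces Theorem~\ref{thm:ident} to finding a rough correspondence between the columns of the two models.

\begin{lemma}\label{lem:local}
Let $\gamma>0$, and let $J$ be a set of rows with $|\mm_t^l-\yy_t^l|\le\zeta/8$ for all $t\in J$ and $l\in[k]$. Suppose that for all $j\in[k]$ and $i\in[n]$ there is a $\gamma$-good injection $Z_j\to J\setminus\{i\}$. Then for all $j$,
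\[ \pi_j\|\mm^j-\yy^j\|_\infty\le\frac{2\cdot4^r\delta}{\gamma},\qquad|\pi_j-\rho_j|\le\frac{9\cdot8^r\delta}{\zeta\gamma}. \]
\end{lemma}
\begin{proof}
Let $\eta=\|\mm^j-\yy^j\|_\infty$ be attained in row $i$, let $f:Z_j\to J\setminus\{i\}$ be $\gamma$-good, and put
\[ q(z)=\prod_{l\ne j}\big(z_{f(l,1)}-\mm^l_{f(l,1)}\big)\big(z_{f(l,2)}-\yy^l_{f(l,2)}\big). \]
Then $q$ vanishes at $\mm^l$ and $\yy^l$ for every $l\ne j$. Each factor of $q(\mm^j)$ or $q(\yy^j)$ is within $\zeta/4$ of the corresponding factor of $p_f(\mm^j)$, and so has at least half its absolute value. Thus $|q(\mm^j)|$ and $|q(\yy^j)|$ are at least $2^{-r}\gamma$. Applying~\eqref{eq:test} to $(z_i-\yy_i^j)q$ gives $\pi_j\eta\,2^{-r}\gamma\le2^{r+1}\delta$, which is the first bound.

The ratio $q(\mm^j)/q(\yy^j)$ is a product of $r$ numbers, each within $\kappa=4\min(\eta,\zeta/8)/\zeta\le1/2$ of $1$. It is therefore within $(1+\kappa)^r-1\le2^r\kappa$ of $1$. Apply~\eqref{eq:test} to $q$ and divide by $|q(\yy^j)|$ to obtain
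\[ |\pi_j-\rho_j|\le\frac{4^r\delta}{\gamma}+2^r\,\frac{4\pi_j\eta}{\zeta}\le\frac{9\cdot8^r\delta}{\zeta\gamma}.\qedhere \]
\end{proof}

\section{From NAE to Identification: Proof of Theorem~\ref{thm:ident}~\ref{parta}}\label{sec:ident}
In this section $\mm$ satisfies the doubled $\zeta$-NAE condition and $\gamma=(\zeta/2)^r$. The goal is: \textit{if $\delta$ is small, each column of $\mm$ has a column of $\yy$ within distance $\zeta/8$.}

The Fano example shows that we cannot count on a matrix of moments of rank $k$ obtained by splitting the rows in two. We use instead a skew-symmetric matrix to which each component contributes rank at most two. This device is due to Sivan~\cite{Siv26}, who applies generic alternating contractions to decompose an exactly given tensor. Here the contraction is built from the columns of $\mm$. That makes the matrix of the model $(\mm,\pi)$ block diagonal, so that its least singular value can be bounded by matchings. The construction is random, and we need a standard type of small-ball estimate.

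\begin{lemma}\label{lem:ball}
Let $Q$ be a multilinear form in $d$ independent standard Gaussian vectors, and let $\|Q\|^2=\E Q^2$. Then $\Pr(|Q|<\tau\|Q\|)\le2^d\sqrt\tau$ for all $\tau>0$.
\end{lemma}
\begin{proof}
Assume $Q\ne0$. A standard Gaussian scalar $\xi$ has $\E|\xi|^{-1/2}<2$. If $T$ is a nonzero linear map and $g$ a standard Gaussian vector, then $\|Tg\|_2^2/\|T\|_F^2$ is a convex combination of squares of standard Gaussians. Convexity of $t\mapsto t^{-1/4}$ gives $\E\|Tg\|_2^{-1/2}\le2\|T\|_F^{-1/2}$. The coefficient tensor of $Q$ has Frobenius norm $\|Q\|$. Substituting the $d$ vectors into it one at a time, we get $\E|Q|^{-1/2}\le2^d\|Q\|^{-1/2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0$ such that for every column $y$ of $\yy$, all $j\in[k]$ and $i\in[n]$, and every injection $f:Z_j\to[n]\setminus\{i\}$,
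\[ |y_i-\mm_i^j|\,|p_f(y)|\le\frac{(c_0k)^{2r}\,\delta}{\pmin\gamma}. \]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hall}(i), choose a $\gamma$-good $f_l:Z_l\to[n]\setminus\{i\}$ for each $l\in[k]$. Let $R$ be the union of the images of $f,f_1,\ldots,f_k$. Then $i\notin R$ and $|R|\le(k+1)r<(2k)^2$.

\emph{The matrices.} Let $A\in\rset^{R\times Z}$ and $B\in\rset^{r\times R}$ have independent standard Gaussian entries. For $z\in\rset^n$ form the $r\times(r+2)$ matrix
\[ N(z)=B\cdot\big(A_{ta}(z_t-\mm_t^a)\big)_{t\in R,\,a\in Z}. \]
Let $\omega(z)$ be the $Z\times Z$ matrix of the alternating bilinear form
\[ (u,v)\mapsto\frac1{\sqrt{r!}}\det\begin{pmatrix}N(z)\\u\\v\end{pmatrix}. \]
This form is zero if $N(z)$ has rank less than $r$. Otherwise it factors through the two-dimensional quotient of $\rset^Z$ by the row space of $N(z)$. So $\omega(z)$ always has rank at most $2$.

For $a\ne b$, expanding the determinant column by column gives
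\begin{equation}\label{eq:expand}
\omega(z)_{ab}=\pm\sum_g\xi_g\,p_g(z),\qquad \xi_g=\frac{\det B_g}{\sqrt{r!}}\prod_{a'\in Z\setminus\{a,b\}}A_{g(a')a'}.
\end{equation}
Here $g$ ranges over maps $Z\setminus\{a,b\}\to R$, and $B_g$ is formed from the columns $g(a')$ of $B$. Only injective $g$ contribute, and there are at most $(2k)^{2r}$ of these. Their coefficients $\xi_g$ are orthonormal random variables, since they involve distinct multilinear monomials in $A$ and $\E(\det B_g)^2=r!$. Define
\[ \Omega=\sum_l\pi_l\,\omega(\mm^l),\quad\Omega_i=\sum_l\pi_l\mm_i^l\,\omega(\mm^l),\quad
\Omega'=\sum_l\rho_l\,\omega(\yy^l),\quad\Omega_i'=\sum_l\rho_l\yy_i^l\,\omega(\yy^l). \]

\emph{The choice of $A$ and $B$.} Put $\tau=(4^{r+1}(k+1))^{-2}$ and $U=3(2k)^{r+1}$. We claim that with positive probability
\begin{gather}
|\omega(\mm^l)_{(l,1)(l,2)}|\ge\tau\gamma\quad\text{for all }l,\qquad|\omega(y)_{(j,1)(j,2)}|\ge\tau|p_f(y)|,\label{eq:low}\\
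\|\omega(y)\|_F\le U,\qquad\|\Omega'-\Omega\|_F\le2^{r+1}U\delta,\qquad\|\Omega_i'-\Omega_i\|_F\le2^{r+1}U\delta.\label{eq:up}
\end{gather}
Each entry in~\eqref{eq:low} is multilinear in the $r$ rows of $B$ and in $r$ columns of $A$. By~\eqref{eq:expand} its mean square is at least $p_{f_l}(\mm^l)^2\ge\gamma^2$, or at least $p_f(y)^2$, respectively. Lemma~\ref{lem:ball} shows that~\eqref{eq:low} fails with probability at most $(k+1)4^r\sqrt\tau=1/4$.

For~\eqref{eq:up}, note that $|p_g(y)|\le1$, and that~\eqref{eq:test} applies both to $p_g$ and to $z_ip_g$, since $i\notin R$. By orthonormality, the root mean square of each norm in~\eqref{eq:up} is at most one third of the stated bound. So~\eqref{eq:up} fails with probability at most $3/9$. This proves the claim, and we fix $A$ and $B$ accordingly.

\emph{The perturbation.} Columns $(l,1)$ and $(l,2)$ of $N(\mm^l)$ vanish. Hence $\omega(\mm^l)$ is zero outside the $2\times2$ diagonal block on these two indices. It follows that $\Omega$ is block diagonal, that its singular values are all at least $\pmin\tau\gamma$, and that
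\[ \Omega_i=X\Omega,\qquad\text{where }X=\diag(\mm_i^a)_{a\in Z}. \]
We prove the lemma with $K=2^{r+3}U^2/\tau^2$ in place of $(c_0k)^{2r}$, which suffices because $K=2^{O(r)}k^{2r}$. We may assume $2^{r+1}U\delta\le\pmin\tau\gamma/2$, since otherwise $K\delta/(\pmin\gamma)>1$. Then $\Omega'$ is invertible, and its inverse has operator norm at most $2/(\pmin\tau\gamma)$.

The invertible $2k\times2k$ matrix $\Omega'$ is the sum of the $k$ matrices $W_l=\rho_l\,\omega(\yy^l)$, each of rank at most $2$. So every $\rho_l$ is nonzero and $\rset^Z$ is the direct sum of the images of the $W_l$. Say $y=\yy^h$, and let $u$ lie in the image of $W_h$. In the decomposition $u=\sum_lW_l(\Omega')^{-1}u$ only the term $l=h$ can be nonzero. Therefore $\Omega_i'(\Omega')^{-1}u=y_iu$. Applying this to the columns of $\omega(y)$ yields
\[ (y_iI-X)\,\omega(y)=(\Omega_i'-X\Omega')(\Omega')^{-1}\omega(y)=\big((\Omega_i'-\Omega_i)-X(\Omega'-\Omega)\big)(\Omega')^{-1}\omega(y). \]
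Bound the $((j,1),(j,2))$ entry of the left side from below by~\eqref{eq:low}, and the norm of the right side from above by~\eqref{eq:up}. The result is
\[ |y_i-\mm_i^j|\;\tau|p_f(y)|\le2^{r+2}U\delta\cdot\frac2{\pmin\tau\gamma}\cdot U=\frac{\tau K\delta}{\pmin\gamma}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}~\ref{parta}]
Let $\eta_0=(c_0k)^{2r}\delta/(\pmin\gamma(\zeta/4)^r)$. Since $5k=5r/2+5$, the hypothesis on $\delta$ gives $\eta_0\le(8c_0^2)^rc^{5k}\pmin^{1/2}\zeta^{r/2}$. For small $c$ we therefore have
\[ \eta_0\le\tfrac14\sqrt{\pmin\gamma}\le\zeta/8,\qquad\text{and also}\qquad2^r\delta\le\pmin\gamma/2. \]
By Lemmas~\ref{lem:hall}(ii) and~\ref{lem:key}, every column of $\yy$ is within $\eta_0$ of a column of $\mm$ in the $\ell_\infty$ norm.

Suppose that no column of $\yy$ is within $\eta_0$ of $\mm^j$, and let $f:Z_j\to[n]$ be $\gamma$-good. Each $\yy^h$ is then within $\eta_0$ of some $\mm^l$ with $l\ne j$. The two factors of $p_f$ belonging to $l$ show that $|p_f(\yy^h)|\le\eta_0^2$. Now~\eqref{eq:test} gives $\pi_j\gamma\le\eta_0^2+2^r\delta<\pmin\gamma$, a contradiction.

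Distinct columns of $\mm$ are at distance at least $\zeta$. So after renumbering, $\|\mm^j-\yy^j\|_\infty\le\zeta/8$ for all $j$. By Lemma~\ref{lem:hall}(i) we may apply Lemma~\ref{lem:local} with $J=[n]$, and the stated bounds follow.
\end{proof}

\section{Separated Rows: Proof of Theorem~\ref{thm:ident}~\ref{partb}}\label{sec:sep}
Here the goal is the same, but the loss of $k^{O(k)}$ in Lemma~\ref{lem:key} must be avoided. With separated rows we can use the classical matrix pencil~\cite{LRA93}, as in~\cite{GJMRS24}.

\begin{proof}
Let $J$ be a set of $2k-1$ rows that are $\zeta$-separated, and now put $\gamma=(k\zeta/(2e))^r$. Apply Lemma~\ref{lem:assign} to any $k-1$ rows of $J$. For each $j$ it gives a test polynomial in those variables that vanishes at all $\mm^l$, $l\ne j$, and whose absolute value at $\mm^j$ is at least
\[ (k-1)!\,(\zeta/2)^{k-1}\ge\sqrt\gamma. \]
Two of these, on disjoint sets of rows, give a $\gamma$-good injection $Z_j\to J\setminus\{i\}$ for any $i$. By Lemma~\ref{lem:local} it remains to match the columns to within $\zeta/8$ on $J$.

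We first treat a single row $i\in J$. Split $J\setminus\{i\}$ into two sets of size $k-1$, and let $\phi_j$ and $\psi_j$ be the polynomials~\eqref{eq:lagrange} for these two sets. Define a $k\times k$ matrix $M(t)$ by
\[ M(t)_{jl}=\sum_h\rho_h\,(\yy_i^h-t)\,\phi_j(\yy^h)\,\psi_l(\yy^h). \]
The same expression for the model $(\mm,\pi)$ is $\diag(\pi_j(\mm_i^j-t))$. For $|t|\le2$ and small $c$, corresponding entries differ by at most $3\cdot2^r\delta/\gamma<\pmin\zeta/(8k)$. At $t=\mm_i^j\pm\zeta/8$ the diagonal matrix has least singular value at least $\pmin\zeta/8$, so $\det M(t)$ has the sign of $\prod_l(\mm_i^l-t)$. Thus $\det M$ changes sign on each of the $k$ disjoint intervals $[\mm_i^j-\zeta/8,\mm_i^j+\zeta/8]$. But $M(t)$ is a product of three square matrices, and this exhibits $\det M(t)$ as a constant multiple of $\prod_h(\yy_i^h-t)$. Hence each interval contains exactly one entry of $\yy_i$.

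Now suppose that $\yy^h$ is within $\zeta/8$ of $\mm^j$ in row $i\in J$ but not in row $i'\in J$. We build a test polynomial $p$ on $J$ that vanishes at every column of both models except $\mm^j$, and we estimate its factors at $\mm^j$.
\begin{itemize}
\item Use row $i'$ for $\yy^h$. This factor has absolute value at least $7\zeta/8$.
\item Use $k-1$ rows of $J\setminus\{i,i'\}$ for the columns $\mm^l$, $l\ne j$. Together these contribute at least $\sqrt\gamma$.
\item For $s=k-1,\ldots,2$, take a fresh row of $J\setminus\{i,i'\}$. The $s$ remaining columns of $\yy$ have entries in it that are pairwise at least $3\zeta/4$ apart. Use the row for the one farthest from $\mm^j$, which contributes at least $(s-1)\,3\zeta/8$.
\item Use row $i$ for the last column of $\yy$. This column is not $\yy^h$, so it contributes at least $7\zeta/8$.
\end{itemize}
Altogether $|p(\mm^j)|\ge\sqrt\gamma\,(k-2)!\,(3\zeta/8)^k\ge(c_1k\zeta)^{2k-1}$ for an absolute $c_1>0$. For $c<c_1/2$ this contradicts~\eqref{eq:test}. So the column of $\yy$ that is close to $\mm^j$ is the same in every row of $J$, as required.
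\end{proof}

\paragraph{Tightness.} Let $n=2k-1$ and $\zeta\le1/(2k)$. Let $\pi$ be uniform, and let every row of $\mm$ be $(t_1,\ldots,t_k)$ with $t_j=1/4+(j-1)\zeta$. By Hermite interpolation, the map $(t,\pi)\mapsto(\sum_j\pi_jt_j^s)_{0\le s\le2k-1}$ has an invertible Jacobian at this point. So for small $\delta$ there is a nearby model, also with equal rows, in which $\mu_{[n]}$ is larger by $\delta$ and all other moments are unchanged. The first-order changes $\dot t_j,\dot\pi_j$ satisfy
\[ \sum_j\big(\dot\pi_jP(t_j)+\pi_j\dot t_jP'(t_j)\big)=\delta\cdot(\text{coefficient of }x^{2k-1}\text{ in }P) \]
for all $P(x)$ of degree at most $2k-1$. Let $G(x)=\prod_{l>1}(x-t_l)^2$, so that $G(t_1)\le(k\zeta)^{2k-2}$ and $|G'(t_1)|/G(t_1)\ge2/\zeta$. Taking $P=(x-t_1)G$ and then $P=G$ gives
\[ \pi_1|\dot t_1|\ge\delta/(k\zeta)^{2k-2},\qquad|\dot\pi_1|\ge\delta/(k\zeta)^{2k-1}. \]
Thus the error bounds in~\ref{partb} are tight up to $2^{O(k)}$, and the exponents in those of~\ref{parta} are optimal. Deleting one row leaves two different models with identical moments, although $|\nae_\zeta(\mm|^C)|\ge2|C|-2$ for all $C$.

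\section{From Equations to Colorings: Proof of Theorem~\ref{thm:hard}}\label{sec:hard}
We prove the equivalent statement: \textit{it is $\exists\rset$-complete to decide whether a coloring has a realization $\mm$ with $\hset(\mm)$ of rank less than $k$.} Encoding arithmetic by projective constructions goes back to von Staudt and Mn\"ev. See~\cite{KMM23} for its use on matroids, and~\cite{BFS99} for the related singularity problem for matrices of variables.

\begin{proof}
The problem is in $\exists\rset$, since the Gram matrix of the columns of $\hset(\mm)$ has entries $\prod_i(1+\mm_i^j\mm_i^l)$. For hardness we start from the $\exists\rset$-complete problem of deciding whether a multivariate integer polynomial $F$ of degree at most $4$ has a real zero~\cite{SS17}.

\emph{Equations.} Using vectors of variables $u,v$ and one more variable $w$, write $wF(u-v)=G_+-G_-$, where $G_\pm$ have nonnegative integer coefficients and no constant term. Add $2w$ to both. Compute $G_+$ and $G_-$ from the variables by additions and multiplications, producing coefficients by doubling and adding, and give the two results the same name. This is a system of polynomially many equations $x+y=z$ and $xy=z$, in each of which the variable $z$ differs from $x$ and $y$. A solution with $w\ne0$ gives a zero of $F$. A zero of $F$ gives a solution in which every variable exceeds $1$.

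\emph{Constraints.} For each variable $x$ of the system create a \emph{main row} with colors named $\infty,0,1,x$. For each equation create two main rows, with colors $\infty,0,1,x,z$ and $\infty,0,1,y,z$. A \emph{constraint} $(\alpha_1,\alpha_2,\alpha_3)\sim(\beta_1,\beta_2,\beta_3)$ between two main rows asks for a M\"obius map taking the values of the colors $\infty,\alpha_1,\alpha_2,\alpha_3$ in the first to those of $\infty,\beta_1,\beta_2,\beta_3$ in the second.

Impose $(0,1,x)\sim(0,1,x)$ between the row of each variable $x$ and every equation row with a color of that name. Between the two rows of an equation impose
\[ (0,z,x)\sim(z,0,y)\quad\text{for }x+y=z,\qquad\qquad(0,1,x)\sim(0,y,z)\quad\text{for }xy=z. \]
Suppose the colors in each row have distinct values that satisfy all constraints. Apply to each row the M\"obius map sending its colors $\infty,0,1$ to the points $\infty,0,1$. The constraints still hold. Each variable now has the same value, in $\rset\setminus\{0,1\}$, in all its rows. The maps in the displayed constraints must be $t\mapsto z-t$ and $t\mapsto yt$, so the equations hold. Conversely, a solution with all values above $1$ has $z>x,y$ in every equation. It satisfies the constraints with distinct values in each row, and $t\mapsto1/(1+t)$ moves these values into $[0,1]$. So the constraints are satisfiable if and only if $F$ has a zero.

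\emph{The coloring.} Number the constraints $1,\ldots,T$, where $T\ge2$. Column $0$ has color $\infty$ in every main row. For $t\in[T]$ and $s\in[3]$, column $(t,s)$ has colors $\alpha_s$ and $\beta_s$ in the two rows of constraint $t$, and $\infty$ in the other main rows. Add $T-1$ \emph{address rows}, in each of which column $0$ has color $0$ and column $(t,s)$ has color $t$.

In any realization the columns of $\hset(\mm)$ are $e_0\otimes h_0$ and $e_t\otimes h_{t,s}$, where the first factor comes from the address rows and the second from the main rows. By the NAE condition, any $T$ of the vectors $e_0,\ldots,e_T$ are independent, and so are $h_{t,1},h_{t,2},h_{t,3}$. Let $V_t$ be the span of these last three vectors.

The four columns $0,(t,1),(t,2),(t,3)$ differ in only two main rows. There they give four points $(a,b)$ with distinct first coordinates and distinct second coordinates. So $h_0\in V_t$ if and only if a nonzero linear combination of $1,a,b,ab$ vanishes at the four points. Its zero set is either the graph of a M\"obius map, or lies in the union of a horizontal and a vertical line. Such a union contains at most two of the points. Hence $h_0\in V_t$ if and only if constraint $t$ holds.

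Consider a nontrivial dependency $\lambda\,e_0\otimes h_0+\sum_te_t\otimes v_t=0$ with $v_t\in V_t$. The independence just noted forces $\lambda\ne0$. For each $t$, apply to the first factor a functional that is nonzero on $e_0$ and vanishes on $e_{t'}$ for all $t'\notin\{0,t\}$. This shows $h_0\in V_t$, so all constraints hold.

Conversely, suppose the main rows satisfy all constraints, and make the address rows equal to one another. Then $e_0,\ldots,e_T$ span a space of dimension $T$, so $e_0$ is a combination of $e_1,\ldots,e_T$. Since $h_0$ lies in every $V_t$, the column $e_0\otimes h_0$ is a combination of the other columns.
\end{proof}

\section{Motivation}\label{sec:motivation}
A model $(\mm,\pi)$ describes the following experiment. A hidden class $j$ is drawn from $\pi$, and then bits $X_1,\ldots,X_n$ are drawn independently with means $\mm_1^j,\ldots,\mm_n^j$. Only the bits are seen. The moment $\mu_S$ is the probability that all bits in $S$ equal $1$, and the vector of moments is $\hset(\mm)\pi^\top$. Hadamard extensions entered the study of these mixtures in~\cite{CM19,GMRS21}.

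Exact moments determine the model when $2k-1$ rows have distinct entries~\cite{TMM18}, and more generally under the condition of~\cite{LP23}. A further criterion for nonnegative decompositions appears in~\cite{WY26}, and an algorithm for exact input under the condition of~\cite{LP23} in~\cite{Siv26}. For identification from samples with $\zeta$-separated rows, the dependence on $k$ and $\zeta$ was placed in~\cite{GJMRS24} between $(1/(k\zeta))^{\Omega(k)}$ and $(1/\zeta)^{O(k)}$. The lower bound $e^{\Omega(k)}$ at $\zeta=\Theta(1/k)$ is from~\cite{RSS14}.

\paragraph{Connection to sample complexity.} Given $N$ samples, output a model whose moments of order at most $2k-1$ are closest, in the maximum norm, to the empirical ones. By Hoeffding's inequality and a union bound, it has $\delta=O(\sqrt{k\log n/N})$ with probability $0.99$. Theorem~\ref{thm:ident} then shows that all parameters are recovered to within $\ep\le1$ from
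\[ \log n\cdot\left(\frac{(k/(c\zeta))^{10k}}{\pmin^3}+\frac1{(c\zeta)^{4k-2}\,\pmin^2\,\ep^2}\right) \]
samples under the doubled $\zeta$-NAE condition, and from
\[ \frac{\log n}{(ck\zeta)^{4k-2}\,\pmin^2\,\ep^2} \]
samples if $2k-1$ rows are $\zeta$-separated. The relevant rows need not be known.

For $n=2k-1$, $\pmin=\Theta(1/k)$ and $\ep\to0$, the second bound is optimal up to a factor $2^{O(k)}$. Indeed, the two models at the end of Section~\ref{sec:sep} have $\zeta/2$-separated rows, and they are more than $2\ep$ apart when $\delta=3\ep(k\zeta)^{2k-1}$. Each outcome in $\{0,1\}^n$ has probability at least $4^{-n}$ under the first model, and this probability changes by $\pm\delta$ under the second. Their $\chi^2$ divergence is thus at most $8^n\delta^2$, and distinguishing them takes $\Omega(8^{-n}\delta^{-2})$ samples.

These bounds concern samples only. We do not know whether, under the doubled condition, they can be achieved in the running time that~\cite{GJMRS24} obtains for separated rows. Nor do we know whether the factor $\zeta^{5k}$ in the hypothesis of Theorem~\ref{thm:ident}~\ref{parta} can be replaced by $\zeta^{2k-1}$.

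\begin{thebibliography}{99}
\bibitem{BCV14} A.~Bhaskara, M.~Charikar and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{COLT}, 2014. arXiv:1304.8087.
\bibitem{BFS99} J.~F.~Buss, G.~S.~Frandsen and J.~O.~Shallit. The computational complexity of some problems of linear algebra. \emph{J. Comput. Syst. Sci.}, 58(3):572--596, 1999.
\bibitem{CM19} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.
\bibitem{GJMRS24} S.~L.~Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani and L.~J.~Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. In \emph{COLT}, PMLR 247:2071--2091, 2024. arXiv:2309.13993.
\bibitem{GMRS21} S.~L.~Gordon, B.~Mazaheri, Y.~Rabani and L.~J.~Schulman. Source identification for mixtures of product distributions. In \emph{COLT}, PMLR 134, 2021. arXiv:2012.14540.
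\bibitem{GS22} S.~L.~Gordon and L.~J.~Schulman. Hadamard extensions and the identification of mixtures of product distributions. \emph{IEEE Trans. Inf. Theory}, 68(6):4085--4089, 2022. arXiv:2101.11688.
\bibitem{KMM23} E.~J.~Kim, A.~de~Mesmay and T.~Miltzow. Representing matroids over the reals is $\exists\rset$-complete. arXiv:2301.03221, 2023.
\bibitem{LRA93} S.~E.~Leurgans, R.~T.~Ross and R.~B.~Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 14(4):1064--1083, 1993.
\bibitem{LP23} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma}, 11, 2023. arXiv:2103.15633.
\bibitem{RSS14} Y.~Rabani, L.~J.~Schulman and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In \emph{ITCS}, 2014.
\bibitem{SS17} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Fixed points, Nash equilibria, and the existential theory of the reals. \emph{Theory Comput. Syst.}, 60:172--193, 2017.
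\bibitem{Siv26} S.~Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693, 2026.
\bibitem{TMM18} B.~Tahmasebi, S.~A.~Motahari and M.~A.~Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
\bibitem{WY26} H.~Wang and M.~Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
\end{thebibliography}
\end{document}
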